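\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mathbf A}
\newcommand{\D}{\mathbf D}
\newcommand{\I}{\mathbf I}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}

\title{An optimal step size rule for the doubly stochastic block Gauss--Seidel algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the step size of the doubly stochastic block Gauss--Seidel algorithm must depend on the block sparsity pattern of the coefficient matrix. We show that the mean square stability threshold is unchanged when the matrix is transposed. For consistent systems of any rank, we prove exponential convergence when the number of column blocks in the known step size condition is replaced by the \emph{smallest $\ell_p$ operator norm of the pattern}, $1\le p\le\infty$. This quantity is optimal within a factor $8$ for every connected pattern without bridges, and its weighted version is exactly the best continuous homogeneous rule. Examples show that the admissible step size can grow by a power of the number of blocks, and that the values $p=1,2,\infty$ do not suffice.
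\end{abstract}

\section{Introduction}

Many randomized solvers for a linear system
\begin{equation}\label{eq:sys}
\A\x=\mb b,\qquad \A\in\mathbb R^{m\times n},\qquad \mb b\in\mathbb R^m,
\end{equation}
sample a part of $\A$ at each step. The randomized Kaczmarz (RK) algorithm \cite{SV} samples a row, the randomized Gauss--Seidel (RGS) algorithm \cite{LL} a column, and the doubly stochastic Gauss--Seidel (DSGS) algorithm \cite{RHRL} an entry. The doubly stochastic block Gauss--Seidel (DSBGS) algorithm of Du and Sun \cite{DS} samples one block of an $s\times t$ partition and contains all three; see \cite{DS2,HX} for more general sampling. For consistent systems of full column rank, Du and Sun proved mean square convergence for step sizes $0<\alpha<2/(t\beta)$, where $\beta$ is the largest reciprocal stable rank of a block. For rank deficient systems with $s,t>1$, the ranges in \cite{RHRL,DS,HX} shrink with the smallest nonzero singular value. The condition $\alpha<2/(t\beta)$ counts only column blocks, and it misses the range $\alpha<2$ of RGS, where $s=1$ and $t=n$. If we know which blocks are nonzero, what number should stand in place of $t$?

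In this paper, we show that the appropriate number is
\[
\mu(\mb B)=\min_{1\le p\le\infty}\|\mb B\|_p,
\]
where $\mb B$ is the $s\times t$ zero--one matrix of nonzero blocks. In particular, $t$ can always be replaced by $\min\{s,t\}$. The analyses in \cite{RHRL,DS,DS2,HX} estimate the decrease of the error or the residual in one step. We instead follow a weighted Schatten norm of the second moment matrix of the error.

{\it Main contributions}. We prove that $\A$ and $\A^\top$ have the same stability threshold (Theorem~\ref{thm:exact}). We prove exponential convergence for $\alpha<2/(\beta\mu(\mb B))$, with an explicit rate and no rank assumption (Theorem~\ref{thm:rate}). We then construct matrices with a prescribed pattern on which larger steps fail (Theorem~\ref{thm:lower}). The construction shows that the weighted form of our rule is the best one of its kind (Theorem~\ref{thm:rule}). It also determines the worst-case threshold of a given pattern exactly for two classes of patterns, and within a factor $8$ for all connected patterns without bridges (Theorem~\ref{thm:pattern}).

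{\it Organization of this paper}. Notation follows below. Section 2 recalls the algorithm and contains the upper and lower bounds. Section 3 applies them to four patterns, and Section 4 lists what remains open.

{\it Notation}. We write $[m]=\{1,\ldots,m\}$. The matrix $\A$ is nonzero, has rank $r$, and has the compact singular value decomposition $\A=\mb U\D\mb V^\top$, where $\D=\mathrm{diag}(\sigma_1,\ldots,\sigma_r)$ and $\sigma_1\ge\cdots\ge\sigma_r>0$. For $1\le p\le\infty$, the exponent $q$ satisfies $1/p+1/q=1$. We use $\|\cdot\|_p$ for the $\ell_p$ norm and its induced operator norm, $\|\cdot\|_{S_p}$ for the Schatten norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\rho$ for the spectral radius. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and $\le$ between matrices is entrywise. A linear map on symmetric matrices is \emph{positive} if it preserves positive semidefiniteness; a star denotes its adjoint for the trace inner product. For a nonnegative $s\times t$ matrix $\mb M$ we put $\mu(\mb M)=\min_p\|\mb M\|_p$. The \emph{graph} of $\mb M$ is the bipartite graph joining row $i$ to column $j$ when $\mb M_{i,j}>0$. A \emph{bridge} of a connected graph is an edge whose removal disconnects it. A \emph{partial permutation} is a zero--one matrix with at most one $1$ in each row and each column.

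\section{The step size range of the doubly stochastic block Gauss--Seidel algorithm}

Fix partitions $\{\mc I_1,\ldots,\mc I_s\}$ of $[m]$ and $\{\mc J_1,\ldots,\mc J_t\}$ of $[n]$. For $e=(i,j)$, let $\A_e$ be the $m\times n$ matrix that agrees with $\A$ on $\mc I_i\times\mc J_j$ and is zero elsewhere. Let $\mc E=\{e:\A_e\ne\mb 0\}$. In this notation, the algorithm of \cite{DS} is as follows.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} DSBGS with step size $\alpha>0$ and starting vector $\x^0$\\
\midrule
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $e\in\mc E$ independently with probability $\|\A_e\|_\F^2/\|\A\|_\F^2$\\
\qquad $\x^k=\x^{k-1}-\alpha\,\A_e^\top(\A\x^{k-1}-\mb b)/\|\A_e\|_\F^2$\\
\bottomrule
\end{tabular}
\end{center}

The \emph{pattern} $\mb B$ and the \emph{weight matrix} $\mb W=\mb W(\A)$ are the $s\times t$ matrices that vanish outside $\mc E$ and satisfy
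\[
\mb B_e=1,\qquad \mb W_e=\frac{\|\A_e\|_2^2}{\|\A_e\|_\F^2}\qquad(e\in\mc E).
\]
Thus $\beta=\beta(\A)=\max_e\mb W_e$ and $\mb W\le\beta\mb B$. For RK, RGS and DSGS we have $\mb W=\mb B$.

Throughout, \eqref{eq:sys} is consistent and $\x_\star$ is any solution. Put
\[
\gamma=\alpha/\|\A\|_\F^2,\qquad \mb G_e=\mb U^\top\A_e\mb V,\qquad \mb z^k=\mb V^\top(\x^k-\x_\star).
\]
Then $\sum_e\mb G_e=\D$ and $\mb z^k=(\I-\alpha\mb G_e^\top\D/\|\A_e\|_\F^2)\mb z^{k-1}$. On symmetric $r\times r$ matrices, define
\[
\mc L(\Z)=\D^2\Z+\Z\D^2,\qquad \mc C(\Y)=\sum_{e\in\mc E}\frac{\mb G_e^\top\Y\mb G_e}{\|\A_e\|_\F^2}.
\]
Expanding the recursion gives $\E[\mb z^k(\mb z^k)^\top]=\mc S^k(\mb z^0(\mb z^0)^\top)$, where
\begin{equation}\label{eq:S}
\mc S(\Z)=\Z-\gamma\mc L(\Z)+\gamma\alpha\,\mc C(\D\Z\D).
\end{equation}
The map $\mc S$ is positive, being an average of congruences. We say that DSBGS \emph{converges in mean square} if $\E\|\A\x^k-\mb b\|_2^2\to0$ for every $\x^0$. Since rank one matrices span the symmetric matrices, this is equivalent to $\rho(\mc S)<1$.

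\subsection{The invariance of the threshold under transposition}

The threshold is expressed through the map
\[
\mc N(\X)=2\D\,\mc L^{-1}(\X)\,\D=2\int_0^\infty\D e^{-u\D^2}\X e^{-u\D^2}\D\,du
\]
and the number $\nu(\A)=\rho(\mc C\mc N)$. The map $\mc N$ is positive. It multiplies the $(a,b)$ entry by $2\sigma_a\sigma_b/(\sigma_a^2+\sigma_b^2)$, so $\mc N^*=\mc N$ and $\mc N(\I)=\I$. We need a standard lemma.

\begin{lemma}\label{lem:pos}
Let $\Phi$ be a positive map.
{\rm(a)} If $\Psi$ and $\Phi-\Psi$ are positive, then $\rho(\Psi)\le\rho(\Phi)$.
{\rm(b)} We have $\rho(\Phi)<1$ if and only if $\Z-\Phi(\Z)\succ\mb0$ for some $\Z\succ\mb0$.
\end{lemma}

\begin{proof}
Positivity gives $\|\Phi^k(\X)\|_2\le\|\X\|_2\|\Phi^k(\I)\|_2$, so $\rho(\Phi)=\lim_k\|\Phi^k(\I)\|_2^{1/k}$. Part (a) follows from $\Psi^k(\I)\preceq\Phi^k(\I)$. In (b), if $\rho(\Phi)<1$, take $\Z=\sum_{k\ge0}\Phi^k(\I)$. Conversely, such a $\Z$ satisfies $\Phi(\Z)\preceq\theta\Z$ for some $\theta<1$, whence $\Phi^k(\I)=O(\theta^k)$.
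\end{proof}

In Theorem~\ref{thm:exact}, the matrix $\A^\top$ carries the transposed partition.

\begin{theorem}\label{thm:exact}
{\rm DSBGS} converges in mean square if and only if $\alpha\nu(\A)<2$. Moreover,
\[
\nu(\A)=\nu(\A^\top).
\]
\end{theorem}

\begin{proof}
If $\X=\mc L(\Z)$, then \eqref{eq:S} gives
\[
\Z-\mc S(\Z)=\gamma\left(\X-\frac\alpha2\,\mc C\mc N(\X)\right).
\]
Suppose that this matrix is positive definite. If $\Z\succ\mb0$, then $\gamma\X\succeq\Z-\mc S(\Z)\succ\mb0$. If $\X\succ\mb0$, then $\Z=\int_0^\infty e^{-u\D^2}\X e^{-u\D^2}du\succ\mb0$. By Lemma~\ref{lem:pos}(b), $\rho(\mc S)<1$ if and only if $\alpha\rho(\mc C\mc N)<2$.

Transposing $\A$ keeps $\D$ and replaces each $\mb G_e$ by $\mb G_e^\top$. Hence
\[
\nu(\A^\top)=\rho(\mc C^*\mc N)=\rho((\mc N\mc C)^*)=\rho(\mc C\mc N).\qedhere
\]
\end{proof}

\begin{remark}
The first assertion is an instance of the classical stability criterion for linear recursions with multiplicative noise; see \cite{Damm}, and \cite{MM} for stochastic gradient descent with symmetric sample Hessians. Its role here is to give the second assertion, which extends the familiar parallel between {\rm RK} and {\rm RGS} \cite{MNR} to every partition. Since $\E[\mb z^k]=(\I-\gamma\D^2)^k\mb z^0$, convergence forces $\gamma\sigma_1^2<2$. In particular, $\nu(\A)>0$.
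\end{remark}

For square nonsingular $\A$, undoing the orthogonal changes of basis gives $\nu(\A)=\rho(\mc B_{\A}\mc N_{\A})$, where
\begin{equation}\label{eq:orig}
\mc B_{\A}(\Y)=\sum_{e\in\mc E}\frac{\A_e^\top\Y\A_e}{\|\A_e\|_\F^2},\qquad
\mc N_{\A}(\X)=2\int_0^\infty\A e^{-u\A^\top\A}\X e^{-u\A^\top\A}\A^\top du.
\end{equation}
The map $\mc N_{\A}$ depends continuously on the nonsingular matrix $\A$.

\subsection{The exponential convergence under an $\ell_p$ norm condition}

We measure the error in the seminorms $\|\x\|_{(p)}=\|\D^{1/p}\mb V^\top\x\|_2$. Note that $\|\x^k-\x_\star\|_{(1)}$ is the norm of the residual, and $\|\x^k-\x_\star\|_{(\infty)}$ is the distance to the solution set. Two lemmas are needed. The first is the Lieb--Thirring inequality \cite{LT}.

\begin{lemma}\label{lem:LT}
For $\mb P,\X\succeq\mb0$ and $1\le p<\infty$, we have $\tr[(\mb P\X\mb P)^p]\le\tr(\mb P^{2p}\X^p)$.
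\end{lemma}

\begin{lemma}\label{lem:bil}
For $1\le p\le\infty$, the number $\omega=\|\mb W\|_p$ satisfies
\begin{equation}\label{eq:bil}
\tr(\X\,\mc C(\Y))\le\omega\|\X\|_{S_p}\|\Y\|_{S_q}\qquad\text{for all }\X,\Y\succeq\mb0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\X_j$ be the principal submatrix of $\mb V\X\mb V^\top$ on $\mc J_j$, and $\Y_i$ that of $\mb U\Y\mb U^\top$ on $\mc I_i$. H\"older's inequality for Schatten norms gives
\[
\tr(\X\,\mc C(\Y))=\sum_{e=(i,j)\in\mc E}\frac{\tr(\X_j\A_{\mc I_i,\mc J_j}^\top\Y_i\A_{\mc I_i,\mc J_j})}{\|\A_e\|_\F^2}
\le\sum_{i,j}\mb W_{i,j}\|\Y_i\|_{S_q}\|\X_j\|_{S_p}.
\]
Passing to the block diagonal part does not increase a Schatten norm \cite{Bhatia}. Hence the vector $(\|\X_j\|_{S_p})_j$ has $\ell_p$ norm at most $\|\X\|_{S_p}$, and $(\|\Y_i\|_{S_q})_i$ has $\ell_q$ norm at most $\|\Y\|_{S_q}$.
\end{proof}

The next theorem gives a convergence rate for every $p$.

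\begin{theorem}\label{thm:rate}
Let $1\le p\le\infty$, and let $\omega=\|\mb W\|_p$ or, more generally, let $\omega>0$ satisfy \eqref{eq:bil}. Assume $0<\alpha<2/\omega$ and put
\[
\lambda=1-\frac{(2\alpha-\omega\alpha^2)\sigma_r^2}{\|\A\|_\F^2}.
\]
Then $0\le\lambda<1$, and for every $\x^0$ and $k\ge1$,
\[
\E\|\x^k-\x_\star\|_{(p)}^2\le c_k\,r^{1/p}\lambda^k\,\|\x^0-\x_\star\|_{(p)}^2,
\]
where $c_k=1$ if $p\in\{1,\infty\}$ and $c_k=3\sqrt k$ otherwise. Consequently,
\begin{equation}\label{eq:upper}
\nu(\A)\le\mu(\mb W)\le\beta\mu(\mb B)\le\beta\min\{s,t\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Z_k=\D^{1/p}\,\E[\mb z^k(\mb z^k)^\top]\,\D^{1/p}$, so that $\tr\Z_k=\E\|\x^k-\x_\star\|_{(p)}^2$. By \eqref{eq:S}, $\Z_k=\mc S_p(\Z_{k-1})$ for the positive map
\[
\mc S_p(\Z)=\Z-\gamma\mc L(\Z)+\gamma\alpha\,\mc R(\Z),\qquad
\mc R(\Z)=\D^{1/p}\,\mc C(\D^{1/q}\Z\D^{1/q})\,\D^{1/p}.
\]
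We have $\tr\Z_k\le r^{1/p}\|\Z_k\|_{S_q}$. Also $\Z_0$ has rank at most one, so $\|\Z_0\|_{S_q}=\tr\Z_0$. It therefore suffices to prove $\|\Z_k\|_{S_q}\le c_k\lambda^k\|\Z_0\|_{S_q}$.

If $p=\infty$, then \eqref{eq:bil} with $\X=\I$ gives, for $\Z\succeq\mb0$,
\[
0\le\tr\mc S_\infty(\Z)\le\tr\Z-\gamma(2-\alpha\omega)\tr(\D^2\Z)\le\lambda\tr\Z.
\]
If $p=1$, then \eqref{eq:bil} with $\Y=\I$ gives $\mc C(\I)\preceq\omega\I$, so
\[
\mb0\preceq\mc S_1(\I)\preceq\I-\gamma(2-\alpha\omega)\D^2\preceq\lambda\I.
\]
By positivity, $\Z_k\preceq\lambda^k\|\Z_0\|_2\I$. This settles both endpoints.

Let $1<p<\infty$. Take $\X,\Z\succeq\mb0$ with $\|\X\|_{S_p}=\|\Z\|_{S_q}=1$, and put $\mb R=\X^p/p+\Z^q/q$. Then $\mb R\succeq\mb0$ and $\tr\mb R=1$. By \eqref{eq:bil}, Lemma~\ref{lem:LT} and Young's inequality,
\begin{align}
\tr(\X\mc R(\Z))&\le\omega\,\|\D^{1/p}\X\D^{1/p}\|_{S_p}\|\D^{1/q}\Z\D^{1/q}\|_{S_q}\notag\\
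&\le\omega\,[\tr(\D^2\X^p)]^{1/p}[\tr(\D^2\Z^q)]^{1/q}\le\omega\tr(\D^2\mb R).\label{eq:noise}
\end{align}
Let $(\xi_a,\mb f_a)$ and $(\zeta_b,\mb g_b)$ be orthonormal systems of eigenpairs of $\X$ and $\Z$. For any symmetric $\mb F$,
\begin{equation}\label{eq:drift}
\tr(\X\mb F\Z\mb F)=\sum_{a,b}\xi_a\zeta_b(\mb f_a^\top\mb F\mb g_b)^2
\le\sum_{a,b}\left(\frac{\xi_a^p}p+\frac{\zeta_b^q}q\right)(\mb f_a^\top\mb F\mb g_b)^2=\tr(\mb F^2\mb R).
\end{equation}
For $0<h\le1$, consider the positive map $\mc S_{p,h}=(1-h)\,\mathrm{id}+h\mc S_p$. With $\mb F=\I-h\gamma\D^2$,
\[
\mc S_{p,h}(\Z)=\mb F\Z\mb F-h^2\gamma^2\D^2\Z\D^2+h\gamma\alpha\,\mc R(\Z)\preceq\mb F\Z\mb F+h\gamma\alpha\,\mc R(\Z).
\]
Thus \eqref{eq:noise} and \eqref{eq:drift} give
\[
\tr(\X\mc S_{p,h}(\Z))\le\tr\left[\left(\I-h\gamma(2-\alpha\omega)\D^2+h^2\gamma^2\D^4\right)\mb R\right]\le1-h(1-\lambda)+h^2\gamma^2\sigma_1^4.
\]
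Maximizing over $\X$, we see that $\mc S_{p,h}$ multiplies the $S_q$ norm of a positive semidefinite matrix by at most the last expression. Fix $u>0$, put $h=u/N$, apply the map $N$ times, and let $N\to\infty$. Since $\mc S_{p,u/N}^N\to e^{-u}\exp(u\mc S_p)$, we obtain
\[
\left\|\sum_{k\ge0}\frac{u^k}{k!}\Z_k\right\|_{S_q}\le e^{u\lambda}\|\Z_0\|_{S_q}.
\]
Every term is positive semidefinite, so
\[
\|\Z_k\|_{S_q}\le k!\,u^{-k}e^{u\lambda}\|\Z_0\|_{S_q}\qquad(k\ge0,\ u>0).
\]
Taking $k=0$ and any $\Z_0\ne\mb0$ shows that $\lambda\ge0$. If $\lambda=0$, let $u\to\infty$. Otherwise take $u=k/\lambda$ and use $k!\le3\sqrt k\,(k/e)^k$. This proves the rate.

The first inequality in \eqref{eq:upper} now follows from Theorem~\ref{thm:exact}. The others follow from $\mb W\le\beta\mb B$, $\|\mb B\|_1\le s$ and $\|\mb B\|_\infty\le t$.
\end{proof}

\begin{remark}
The case $p=\infty$ is the usual one-step argument, applied to the distance to the solution set. With $\omega=t\beta$ it gives the error bound of \cite{DS} without the rank assumption. The least admissible $\omega$ for $p=\infty$ is $\|\mc C^*(\I)\|_2$. Since $\mb V\mb V^\top\preceq\I$ and $\mb V\mb V^\top\preceq\A^\top\A/\sigma_r^2$, this number is at most each of
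\[
\left\|\sum_e\frac{\A_e\A_e^\top}{\|\A_e\|_\F^2}\right\|_2,\qquad
\frac1{\sigma_r^2}\left\|\sum_e\frac{\A_e\A^\top\A\A_e^\top}{\|\A_e\|_\F^2}\right\|_2.
\]
These are the constants of \cite[Theorems 4.5 and 4.10]{HX} without momentum, and the conditions in \cite{RHRL,DS} come from bounding them further. So all these ranges are covered by $p=\infty$. For $s=1$ and $t=n$, the case $p=1$ gives the range and the convergence factor of {\rm RGS} \cite{LL}, with an extra prefactor $r$. The cases $p<\infty$ with $s,t>1$ appear to be new.
\end{remark}

\begin{remark}\label{rem:speed}
The step $\alpha=1/\mu(\mb W)$ gives $\lambda=1-\sigma_r^2/(\mu(\mb W)\|\A\|_\F^2)$. On the other hand, Jensen's inequality gives $\rho(\mc S)\ge(1-\gamma\sigma_r^2)^2$, so every convergent step size satisfies
\[
\rho(\mc S)\ge1-\frac{4\sigma_r^2}{\nu(\A)\|\A\|_\F^2}.
\]
Lower bounds for $\nu(\A)$ therefore limit the attainable speed as well as the step size.
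\end{remark}

\subsection{The optimality of the $\ell_p$ norm condition}

In this subsection we show that \eqref{eq:upper} is sharp. The idea is to build $\A$ so that $\mc N_{\A}$ acts like a chosen permutation while $\mc B_{\A}$ acts like many copies of the pattern. For one irreducible nonnegative matrix, the spectral radius of its product with a doubly stochastic matrix is known to be largest at a permutation \cite{AHHNS}. The next lemma shows that, with arbitrarily many copies, permutations approach $\mu$. Its proof uses two standard tools: an entropy formula of Donsker--Varadhan type (see \cite{FG}) and the method of types \cite{CT}.

\begin{lemma}\label{lem:perm}
Let $\mb C$ be a nonnegative $s\times t$ matrix and let $\varepsilon>0$. There are an integer $K\ge1$ and a $Kt\times Ks$ partial permutation $\mb P$ such that
\[
\rho(\mb P(\I_K\otimes\mb C))>\mu(\mb C)-\varepsilon.
\]
\end{lemma}

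\begin{proof}
We may assume $\varepsilon<\mu:=\mu(\mb C)$. Let $\pi$ be a probability distribution on the support of $\mb C$, with row marginal $\pi'$ and column marginal $\pi''$. Let $H$ denote Shannon entropy, and for $0\le\theta\le1$ put
\[
f(\pi,\theta)=\sum_{i,j}\pi_{ij}\log\mb C_{i,j}+H(\pi)-(1-\theta)H(\pi')-\theta H(\pi'').
\]
For $1<p<\infty$, choose nonnegative $\x,\mb y$ with $\|\x\|_p=\|\mb y\|_q=1$ and $\mb y^\top\mb C\x=\|\mb C\|_p$. With $\pi_{ij}=\mb C_{i,j}y_ix_j/\|\mb C\|_p$, we have
\[
\log\|\mb C\|_p=\sum_{i,j}\pi_{ij}\log\mb C_{i,j}+H(\pi)+\frac1q\sum_i\pi'_i\log y_i^q+\frac1p\sum_j\pi''_j\log x_j^p\le f(\pi,1/p)
\]
by Gibbs' inequality. By continuity, $\max_\pi f(\pi,\theta)\ge\log\mu$ for all $\theta\in[0,1]$. The function $f$ is continuous and affine in $\theta$. It is concave in $\pi$, because the conditional entropies $H(\pi)-H(\pi')$ and $H(\pi)-H(\pi'')$ are concave. The minimax theorem therefore gives a single $\pi$ with
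\[
f(\pi,0)\ge\log\mu,\qquad f(\pi,1)\ge\log\mu.
\]

Choose distributions $\pi_d\to\pi$ on the support of $\mb C$ such that $d\pi_d$ has integer entries. The rows and columns of $\mb C^{\otimes d}$ are indexed by words in $[s]^d$ and $[t]^d$. Consider the submatrix whose row words have letter frequencies $\pi_d'$ and whose column words have letter frequencies $\pi_d''$. Permuting the $d$ positions shows that its row sums are all equal, and so are its column sums. By Stirling's formula, it has $e^{dH(\pi')+o(d)}$ rows and $e^{dH(\pi'')+o(d)}$ columns. The entries with joint frequencies $\pi_d$ alone sum to
\[
\exp\Big(d\sum_{i,j}\pi_{ij}\log\mb C_{i,j}+dH(\pi)+o(d)\Big).
\]
Hence the row sums are at least $e^{df(\pi,0)+o(d)}$ and the column sums are at least $e^{df(\pi,1)+o(d)}$. For large $d$, both exceed $(\mu-\varepsilon)^d$.

Make this submatrix square by deleting only rows or only columns. In the first case the remaining row sums are unchanged, and in the second case the remaining column sums are. In either case its spectral radius exceeds $(\mu-\varepsilon)^d$. Thus $\rho(\mb Q\mb C^{\otimes d})>(\mu-\varepsilon)^d$ for a partial permutation $\mb Q$.

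Finally, write
\[
\mb C^{\otimes d}=\mb C_d\cdots\mb C_1,\qquad \mb C_l=\I_{s^{l-1}}\otimes\mb C\otimes\I_{t^{d-l}}.
\]
After reordering rows and columns, $\widehat{\mb C}=\mb C_1\oplus\cdots\oplus\mb C_d$ has the form $\I_K\otimes\mb C$. Let $\mb P$ send the output of $\mb C_l$ identically to the input of $\mb C_{l+1}$ for $l<d$, and send the output of $\mb C_d$ through $\mb Q$ to the input of $\mb C_1$. Then $(\mb P\widehat{\mb C})^d$ is block diagonal with first block $\mb Q\mb C^{\otimes d}$, and the claim follows.
\end{proof}

The permutation may pair a row and a column whose common block must be zero. The following lemma lets us connect them through a path of nonzero blocks.

\begin{lemma}\label{lem:jordan}
Let $\mb L$ be the $\ell\times\ell$ matrix with $\delta>0$ on the diagonal, ones on the first subdiagonal, and zeros elsewhere. Then
\[
2\int_0^\infty\left[(\mb L e^{-u\mb L^\top\mb L})_{1,\ell}\right]^2du\longrightarrow1\qquad\text{as }\delta\to0.
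\]
\end{lemma}

\begin{proof}
Write a singular value decomposition as $\mb L=\sum_a\tau_a\mb u_a\mb v_a^\top$, with $\tau_\ell>0$ the smallest singular value. As $\delta\to0$, we have $\tau_\ell\to0$, and the other singular values tend to $1$. Up to sign, $\mb u_\ell$ and $\mb v_\ell$ therefore tend to the left and right null vectors at $\delta=0$, which are the first and the last coordinate vectors. So the numbers $d_a=(\mb u_a)_1(\mb v_a)_\ell$ satisfy $|d_\ell|\to1$ and $d_a\to0$ for $a<\ell$. The quantity in the lemma is the squared $L^2(0,\infty)$ norm of $\sum_ad_a\sqrt2\,\tau_ae^{-u\tau_a^2}$. Each function $\sqrt2\,\tau_ae^{-u\tau_a^2}$ has norm one, and the triangle inequality finishes the proof.
\end{proof}

In Theorem~\ref{thm:lower}, the blocks on a spanning tree carry these paths, and the remaining blocks cause the instability.

\begin{theorem}\label{thm:lower}
Let $\mb M$ be a nonnegative $s\times t$ matrix with a connected graph, and let $T$ be a spanning tree of this graph. Obtain $\mb C$ from $\mb M$ by setting the entries on $T$ to zero. For every $\varepsilon>0$, there are $c>0$ and a square nonsingular matrix $\A$, partitioned into $s\times t$ blocks, such that
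\[
\mb W(\A)=c\,\mb M,\qquad \nu(\A)>c\,(\mu(\mb C)-\varepsilon).
\]
\end{theorem}

\begin{proof}
Take $K$ and $\mb P$ from Lemma~\ref{lem:perm} and put $\widehat{\mb C}=\I_K\otimes\mb C$. Choose $0<\kappa<1$ with $\kappa\rho(\mb P\widehat{\mb C})>\mu(\mb C)-\varepsilon$. We begin with $K$ \emph{main rows} $(a,i)$, $a\in[K]$, in each $\mc I_i$, and $K$ \emph{main columns} $(a,j)$ in each $\mc J_j$. These index the rows and columns of $\widehat{\mb C}$, and $\mb P$ matches some main rows with main columns. Further rows and columns are added as we go.

\emph{Step 1: the tree blocks.} Consider a matched pair consisting of a main row in $\mc I_i$ and a main column in $\mc J_j$. Let
\[
i=i_1,\ j_1,\ i_2,\ j_2,\ \ldots,\ i_\ell,\ j_\ell=j
\]
be the path from row vertex $i$ to column vertex $j$ in $T$. Insert a copy of the matrix $\mb L$ of Lemma~\ref{lem:jordan}, with its $l$th row in $\mc I_{i_l}$ and its $l$th column in $\mc J_{j_l}$. Its first row is the given main row, its last column is the given main column, and all its other rows and columns are new. Its nonzero entries lie in distinct blocks, all on $T$. Choose $\delta\le1$ so small that the integral expression in Lemma~\ref{lem:jordan} is at least $\kappa$ for every copy.

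Give each unmatched main row a single entry $1$, placed in a new column and in a block on $T$. Treat unmatched main columns in the same way, using new rows. Call the resulting matrix $\A^{(0)}$. Up to ordering, it is a direct sum of square nonsingular pieces, and each piece contains at most one main row and at most one main column. Each block has at most one nonzero entry per row and per column, and hence has spectral norm at most $1$.

\emph{Step 2: the other blocks.} For an edge $e=(i,j)\notin T$, let $\mb J_e$ have ones at the $K$ positions $((a,i),(a,j))$ and zeros elsewhere. Define
\[
\A^{(\eta)}=\A^{(0)}+\eta\sum_{e\notin T}\mb J_e,\qquad \Psi(\Y)=\sum_{e\notin T}\mb M_e\,\mb J_e^\top\Y\mb J_e.
\]
Let $\X$ be diagonal and supported on the main columns, with diagonal $\xi\in\mathbb R^{Kt}$. By \eqref{eq:orig}, $\mc N_{\A^{(0)}}(\X)$ is a direct sum over the pieces. Its principal submatrix on the main rows is therefore diagonal. That diagonal is $\mb N\xi$, for a fixed matrix $\mb N$ that satisfies $\mb N\ge\kappa\mb P^\top$ by the choice of $\delta$. The map $\Psi$ depends only on this submatrix. Hence $\Psi\mc N_{\A^{(0)}}(\X)$ is again diagonal and supported on the main columns, with diagonal $\widehat{\mb C}^\top\mb N\xi$. It follows that
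\[
\rho(\Psi\mc N_{\A^{(0)}})\ge\rho(\widehat{\mb C}^\top\mb N)\ge\kappa\rho(\mb P\widehat{\mb C})>\mu(\mb C)-\varepsilon.
\]
By continuity, we can fix $\eta>0$ so that $\A^{(\eta)}$ is nonsingular and
\begin{equation}\label{eq:core}
\rho(\Psi\mc N_{\A^{(\eta)}})>\mu(\mb C)-\varepsilon.
\end{equation}

\emph{Step 3: the weights.} Put $h_e=1$ for $e\in T$ and $h_e=\eta$ for the other edges, so that $\|\A^{(\eta)}_e\|_2\le h_e$. Choose $c>0$ so small that
\[
\frac{h_e^2}{c\,\mb M_e}\ge\|\A^{(\eta)}_e\|_\F^2+h_e^2\qquad\text{for every edge }e.
\]
Append to each block $e$ some entries from $(0,h_e]$, each in its own new row and new column. Let one of them equal $h_e$, and choose the others so that the squared Frobenius norm of the block becomes $h_e^2/(c\,\mb M_e)$. The resulting matrix $\A$ is the direct sum of $\A^{(\eta)}$ and a nonsingular diagonal matrix, up to ordering. It has $\|\A_e\|_2=h_e$, so $\mb W(\A)=c\,\mb M$.

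The symmetric matrices supported on the columns of $\A^{(\eta)}$ form an invariant subspace of $\mc B_{\A}\mc N_{\A}$. On this subspace, the terms of \eqref{eq:orig} with $e\notin T$ sum to $c\,\Psi\mc N_{\A^{(\eta)}}$, and the other terms are positive maps. Lemma~\ref{lem:pos}(a) and \eqref{eq:core} give the result.
\end{proof}

By Theorem~\ref{thm:rate}, the function $g=\mu$ satisfies the assumptions of the next theorem. The theorem says that it is the smallest such function.

\begin{theorem}\label{thm:rule}
Let $g$ be a real function on nonnegative matrices of all sizes. Assume that $g$ is continuous, positively homogeneous, and unchanged by appending a zero row and a zero column. Suppose that {\rm DSBGS} converges in mean square for every nonsingular partitioned matrix $\A$ whenever $\alpha\,g(\mb W(\A))<2$. Then $g(\mb C)\ge\mu(\mb C)$ for every nonnegative $\mb C$.
\end{theorem}

\begin{proof}
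Theorem~\ref{thm:exact} gives $g(\mb W(\A))\ge\nu(\A)$. Border $\mb C$ by one row and one column with all entries equal to $\theta>0$, and call the result $\mb M_\theta$. The new entries form a spanning tree of its graph. Theorem~\ref{thm:lower} and homogeneity give $g(\mb M_\theta)\ge\mu(\mb C)$. Now let $\theta\to0$.
\end{proof}

We now return to the question of the introduction. For a nonzero pattern $\mb B$, define
\[
\nu_\star(\mb B)=\sup\{\nu(\A)/\beta(\A):\ \A\text{ is a partitioned matrix with pattern }\mb B\},
\]
where the block sizes are arbitrary. By Theorem~\ref{thm:exact}, $\nu_\star(\mb B)$ is the smallest number that can replace $t$ in the condition $\alpha<2/(t\beta)$.

\begin{theorem}\label{thm:pattern}
Every nonzero pattern satisfies $\nu_\star(\mb B)\le\mu(\mb B)$. Moreover:
\begin{itemize}
\item[\rm(a)] If the graph of $\mb B$ has a spanning tree of maximum degree $\Delta$, then $\nu_\star(\mb B)\ge\mu(\mb B)-\Delta$.
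\item[\rm(b)] If the graph of $\mb B$ is connected and has no bridge, then $\nu_\star(\mb B)\ge\mu(\mb B)/8$.
\item[\rm(c)] If all entries of $\mb B$ are $1$, then $\nu_\star(\mb B)=\mu(\mb B)=\min\{s,t\}$.
\item[\rm(d)] If $\mb B$ is symmetric with unit diagonal, then $\nu_\star(\mb B)=\mu(\mb B)=\|\mb B\|_2$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper}. If $\mb T$ is the zero--one matrix of a spanning tree, then Theorem~\ref{thm:lower} with $\mb M=\mb B$ gives
\begin{equation}\label{eq:tree}
\nu_\star(\mb B)\ge\mu(\mb B-\mb T).
\end{equation}
For a nonzero zero--one matrix $\mb M$ we will use
\begin{equation}\label{eq:schur}
\max\{\|\mb M\|_1^{1/p},\|\mb M\|_\infty^{1/q}\}\le\|\mb M\|_p\le\|\mb M\|_1^{1/p}\|\mb M\|_\infty^{1/q}.
\end{equation}
The lower bound comes from a single column or row, and the upper bound is the Riesz--Thorin inequality.

(a) By \eqref{eq:schur}, $\|\mb T\|_p\le\Delta$ for all $p$. Apply \eqref{eq:tree} and the triangle inequality.

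(b) Call a set of edges \emph{removable} if deleting it leaves the graph connected. The removable sets are the independent sets of a matroid, the cographic matroid \cite{Oxley}. Let $v$ be a vertex. As there is no bridge, $v$ is joined by at least two edges to each component of the graph with $v$ deleted. Keeping one edge per component, we find a removable set that contains at least half of the edges at $v$ and no other edges.

Do this for a row of maximum degree and for a column of maximum degree. Name the two sets $R_1,R_2$ so that $1\le|R_1|\le|R_2|$. Take $\lceil|R_1|/2\rceil$ edges of $R_1$. By the augmentation property, we can add at least $\lfloor|R_2|/2\rfloor$ edges of $R_2$ and still have a removable set. Let $\mb T$ be a spanning tree avoiding this set, and put $\mb C=\mb B-\mb T\ne\mb0$. Since $\max\{1,\lfloor a/2\rfloor\}\ge a/3$ for every positive integer $a$,
\[
\|\mb C\|_1\ge\|\mb B\|_1/6,\qquad\|\mb C\|_\infty\ge\|\mb B\|_\infty/6.
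\]
Root the tree and split its edges according to whether the endpoint farther from the root is a row or a column. One part has at most one entry per row, and the other has at most one entry per column. By \eqref{eq:schur},
\[
\|\mb T\|_p\le\|\mb B\|_1^{1/p}+\|\mb B\|_\infty^{1/q}\le(6^{1/p}+6^{1/q})\|\mb C\|_p\le7\|\mb C\|_p.
\]
Thus $\|\mb B\|_p\le8\|\mb C\|_p$ for every $p$, and \eqref{eq:tree} applies.

(c) By Theorem~\ref{thm:exact} we may assume $t\le s$. Take an $s\times t$ matrix of rank $t$ with no zero entry, and use $1\times1$ blocks. Then $\beta=1$, the matrix $\mb V$ is orthogonal, and $\sum_e\A_e\A_e^\top/\|\A_e\|_\F^2=t\I$. Hence $(\mc C\mc N)^*(\I)=\mc N(t\I)=t\I$, so $\nu(\A)\ge t\ge\mu(\mb B)$.

(d) Take $\A=\I+\eta(\mb B-\I)$ with $1\times1$ blocks and small $\eta>0$. The map $\mc B_{\A}$ does not depend on $\eta$, and it acts on diagonal matrices as $\mb B$ acts on their diagonals. As $\eta\to0$, the map $\mc N_{\A}$ tends to the identity. Therefore $\nu_\star(\mb B)\ge\rho(\mb B)=\|\mb B\|_2\ge\mu(\mb B)$.
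\end{proof}

\begin{remark}
Part {\rm(b)} covers every irreducible square pattern of order at least two with unit diagonal. Indeed, each off-diagonal entry lies on a directed cycle, and this cycle together with the diagonal entries it visits forms a cycle of the bipartite graph. The matrices in {\rm(c)} and {\rm(d)} have $1\times1$ blocks, so these two results are already sharp for {\rm DSGS}.
\end{remark}

\section{Examples}

Table~\ref{tab} lists four patterns. Each has a full block row, so $\|\mb B\|_\infty=t$, and counting the nonzero blocks in a row gains nothing over the constant $t$ of \cite{DS}. All values in the table are proved; no numerical experiments are used.

\begin{table}[ht]
\caption{The constant $\nu_\star(\mb B)$ that replaces $t$ in $\alpha<2/(t\beta)$, and an exponent $p$ giving the stated upper bound. The last three patterns are $t\times t$ with $t\ge2$.}\label{tab}
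\centering
\begin{tabular}{lcc}
\toprule
Pattern & $\nu_\star(\mb B)$ & $p$\\
\midrule
Full $s\times t$ with $s\le t$ & $s$ & $1$\\
Lower bidiagonal and a full first row & between $1$ and $3$ & $1$\\
Diagonal, a full first row and a full first column & $1+\sqrt{t-1}$ & $2$\\
Second pattern with $\sqrt t$ ones in the first column & between $t^{1/3}-2$ and $2t^{1/3}+2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

The first line is Theorem~\ref{thm:pattern}(c). In the second line every column sum is at most $3$, and the lower bound follows from \eqref{eq:tree}. So one dense block row does not force a small step size here. The third line is Theorem~\ref{thm:pattern}(d) for the arrowhead pattern. For DSGS on a nonsingular $n\times n$ arrowhead matrix, the step $\alpha=1/(1+\sqrt{n-1})$ gives the convergence factor
\[
1-\frac{\sigma_n^2}{(1+\sqrt{n-1})\|\A\|_\F^2},
\]
compared with $1-\sigma_n^2/(n\|\A\|_\F^2)$ in \cite{RHRL,DS}.

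In the last line $t$ is a perfect square, and the first $\sqrt t$ entries of the first column are ones. By \eqref{eq:schur} and the triangle inequality,
\[
\max\{t^{1/q},t^{1/(2p)}\}\le\|\mb B\|_p\le2+t^{1/q}+t^{1/(2p)}.
\]
The two powers agree at $p=3/2$, so $t^{1/3}\le\mu(\mb B)\le2t^{1/3}+2$. The bidiagonal is a spanning path, and Theorem~\ref{thm:pattern}(a) applies with $\Delta=2$. Each of the choices $p=1,2,\infty$ gives $\|\mb B\|_p\ge\sqrt t$. Placing about $t^\theta$ ones in the first column, for $0<\theta<1$, makes the two powers agree at $p=1+\theta$. Together with transposition and the other three lines, this shows that the whole scale of exponents is needed.

\section{Concluding remarks}

We have shown that the step size threshold of DSBGS treats rows and columns symmetrically, and that its worst case is governed by the smallest $\ell_p$ norm of the block pattern. Three questions remain. For connected patterns with bridges we have only \eqref{eq:tree} and Theorem~\ref{thm:pattern}(a),(d), and we have not decided whether $\nu_\star(\mb B)$ is always within a constant factor of $\mu(\mb B)$. We do not know whether the factor $3\sqrt k$ in Theorem~\ref{thm:rate} can be replaced by an absolute constant. Finally, our lower bounds concern mean square convergence. The extremal matrices sample some blocks very rarely, so almost sure convergence may allow larger steps.

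\end{document}
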